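# Online PDP on circuits and lines: competitive ratios by counting seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bsaybes, Quilliot and Wagler gave competitive ratios, with respect to the total tour length, for the pickup-and-delivery algorithms SIR and SIF on a circuit and MAIN on a line. We derive all of them from one classical inequality: an arc traversed $f$ times carries at most $\mathrm{Cap}\cdot f$ passengers. The upper bounds require neither the construction of an optimal schedule nor the identification of a worst request sequence. We make explicit the conventions on which the results rest. Rides have length at least 1, SIF is told which request is the last, and MAIN drives only as far as the passengers it is serving require.

## 1 Introduction

In the VIPAFLEET system, autonomous vehicles (VIPAs) with $\mathrm{Cap}$ seats carry passengers between the stations of a closed site. Two ways of operating them are analyzed in [4]:

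- *Tram mode:* one or several VIPAs drive around a circuit $C$ in a fixed direction.
- *Elevator mode:* one VIPA moves along a line $L$ and may turn at any station.

As requests arrive over time, both modes lead to an online Pickup-and-Delivery Problem (PDP). Related problems have been studied for the makespan [1,2]; here the cost is the distance driven. The main result of [4], which extends [3], is a table of competitive ratios (Theorems 2–6 of the arXiv version, to which all our comparisons refer). The algorithm SIR is $\mathrm{Cap}\cdot|C|$-competitive and MAIN is $2\,\mathrm{Cap}\cdot|L|$-competitive. Both ratios drop to $2\,\mathrm{Cap}$ at lunch time and to $\mathrm{Cap}$ in the morning and evening, when SIF achieves 2 and 1, respectively.

The proofs in [4] describe what a sequence maximizing the ratio should look like and then evaluate it, using colorings of interval graphs in tram mode. We avoid this maximization. For an arbitrary sequence, we compare both the online and the offline cost with one quantity: the number of passengers on a circuit, and the total length of their rides on a line. Each theorem then takes a few lines, under the conventions listed in the abstract. We explain why each convention is needed where it is introduced.

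The ingredients are known. Inequality (1) below is used in [4] to compute offline solutions. Summed over the arcs, it gives the flow bound for dial-a-ride problems [5,6] and the radial bound of Haimovich and Rinnooy Kan [7]. Our estimates of the costs of SIR and MAIN also appear in [4], as the cost of a worst schedule. The contribution of this note is to show that these inequalities suffice. All of them are proved below.

Sections 2 and 3 fix the model and the scenarios, and Section 4 treats the two modes.

## 2 Problem description and model

The network has stations $v_0,\dots,v_n$, where $n\ge1$ and $v_0$ is the depot. It is one of the following:

- a *circuit* $C$, the directed cycle $v_0v_1\dots v_nv_0$, of length $|C|$;
- a *line* $L$, the path $v_0v_1\dots v_n$, of length $|L|$, with each edge regarded as two opposite arcs of equal length.

Every arc has length at least 1. This includes the unit lengths used in the analysis of [4]. Some normalization is necessary, since rescaling changes $|C|$ and $|L|$ but no competitive ratio.

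A request $(t,x,y,z)$ becomes known at time $t$ and asks for $z$ passengers to be taken from station $x$ to station $y\ne x$. As in [4], they may travel separately. We therefore treat a finite request sequence $\sigma$ as a set of $N$ passengers $p$, each with an origin $x_p$ and a destination $y_p$. The *ride* of $p$ is the unique directed path from $x_p$ to $y_p$. On a circuit we follow [4] in assuming that $v_0$ is not an inner node of any ride; Remark 1 removes this assumption.

A schedule gives each VIPA a tour starting and ending in $v_0$. It must serve all passengers, none before being released, with at most $\mathrm{Cap}$ in a VIPA at a time. Its cost is the sum of the tour lengths, and waiting is free.

## 3 Scenarios

Besides the *general* case of unrestricted requests, there are three scenarios:

- *Morning:* every ride starts in $v_0$.
- *Evening:* every ride ends in $v_0$.
- *Lunch:* every ride starts or ends in $v_0$.

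## 4 Online algorithms and their competitive ratios

Let $OPT(\sigma)$ be the least cost of a schedule for $\sigma$. An online algorithm is *$c$-competitive* if it serves every $\sigma$ at cost at most $c\cdot OPT(\sigma)$.

Fix $\sigma$ and an optimal schedule. For an arc $a$, let $\mathrm{load}(a)$ be the number of passengers whose ride contains $a$, and let $f(a)$ be the number of times the schedule traverses $a$. On a circuit or a line, every walk from $x_p$ to $y_p$ uses all arcs of the ride of $p$. Each traversal offers $\mathrm{Cap}$ seats, so

$$\mathrm{load}(a)\le \mathrm{Cap}\cdot f(a). \tag{1}$$

This holds even if passengers may change vehicles.

The examples below serve only to show that the bounds are tight. They use unit lengths and a sufficiently long time horizon, and they share one construction. Take a closed walk $\Gamma$ from $v_0$ and mark some of its arc traversals. For each marked traversal $(u,v)$ in turn, release $\mathrm{Cap}$ passengers from $u$ to $v$, one at a time. Space the releases so that the online VIPAs are idle in $v_0$ at each of them. The adversary waits for the last release and then follows $\Gamma$, so $OPT(\sigma)\le|\Gamma|$.

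### 4.1 Tram mode

*Offline cost.* A tour on a circuit consists of full rounds. Hence $f$ has the same value $q$ on all arcs, and $OPT(\sigma)=q\,|C|$. Every ride contains at least one of the following $h$ arcs:

- in general, the $h=n+1\le|C|$ arcs of $C$;
- at lunch, the $h=2$ arcs $(v_0,v_1)$ and $(v_n,v_0)$;
- in the morning $(v_0,v_1)$, and in the evening $(v_n,v_0)$, so that $h=1$.

Summing (1) over these arcs gives

$$N\le h\cdot\mathrm{Cap}\cdot q. \tag{2}$$

*Online algorithms.* In the model of [4], the operator assigns the released passengers to VIPAs. For SIR, any assignment will do.

**SIR** ("Stop If Requested"). A VIPA in $v_0$ begins a full round whenever a passenger assigned to it is waiting. On the way, it picks up its passengers as far as seats permit and drops them at their destinations.

**Example 1.** Let $\Gamma$ be one round of $C$, and mark the $h$ arcs listed above. SIR drives a separate round for each of the $h\cdot\mathrm{Cap}$ passengers, so $SIR(\sigma)\ge h\cdot\mathrm{Cap}\cdot OPT(\sigma)$. These are the sequences used in [4].

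**Theorem 1.** *For any number of VIPAs on a circuit $C$ with arcs of length at least 1, SIR is*

- *$\mathrm{Cap}\cdot|C|$-competitive in general,*
- *$2\,\mathrm{Cap}$-competitive at lunch,*
- *$\mathrm{Cap}$-competitive in the morning and in the evening.*

*Proof.* Every round serves somebody: when the VIPA reaches the passenger for whom it set out, it either takes that passenger or is already full. So there are at most $N$ rounds, and (2) gives

$$SIR(\sigma)\le N\,|C|\le h\cdot\mathrm{Cap}\cdot q\,|C|=h\cdot\mathrm{Cap}\cdot OPT(\sigma).\qquad\square$$

**Remark 1.** If rides may pass through $v_0$, a VIPA reaching $v_0$ with passengers still to deliver begins another round. Each round advances some passenger along some arc of its ride. The number of rounds is therefore at most $\sum_a\mathrm{load}(a)\le(n+1)\,\mathrm{Cap}\cdot q$, and the general bound is unchanged. The arguments of this subsection also cover a line driven from end to end and back, regarded as a circuit with $2n$ arcs.

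The algorithms $SIF_M$, $SIF_E$ and $SIF_L$ of [4] are the morning, evening and lunch cases of one rule.

**SIF** ("Start If Fully loaded"). When the rides of $\mathrm{Cap}$ waiting, unassigned passengers share an arc, a VIPA in $v_0$ begins a round serving them, and possibly others. Once the last request has been announced and no such group remains, one final round serves the remaining passengers, if there are any.

The final round is feasible because fewer than $\mathrm{Cap}$ of the remaining rides use any one arc. The announcement, which is explicit in [3, Example 4], is needed because an incomplete last group would otherwise wait forever.

**Theorem 2.** *For any number of VIPAs on a circuit, and with the last request announced, SIF is 1-competitive in the morning and in the evening, and 2-competitive at lunch.*

*Proof.* Suppose SIF drives $\rho$ rounds. Each serves somebody, and all but at most one serve at least $\mathrm{Cap}$ passengers. With (2),

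$$\mathrm{Cap}\cdot(\rho-1)<N\le h\cdot\mathrm{Cap}\cdot q.$$

Since $\rho$ and $hq$ are integers, $\rho\le hq$. Thus $SIF(\sigma)\le h\cdot OPT(\sigma)$. $\square$

On the lunch sequence of Example 1, SIF drives two rounds, so the factor 2 is attained.

### 4.2 Elevator mode

We identify each station with its distance from $v_0$, and write

$$D=\sum_p|x_p-y_p|$$

for the total length of the rides.

*Offline cost.* Multiplying (1) by the length of $a$ and summing over all arcs gives

$$D\le\mathrm{Cap}\cdot OPT(\sigma). \tag{3}$$

If all rides have the same direction, we sum only over the arcs of that direction. A closed tour on a line covers exactly half of its length in each direction, so

$$2D\le\mathrm{Cap}\cdot OPT(\sigma)\qquad\text{in the morning and in the evening.} \tag{4}$$

*Online algorithm.* The following algorithm of [3,4] generalizes the strategy MRIN of [2].

**MAIN** ("Move Away If Necessary"). Unless it is in $v_0$ with nobody waiting, the VIPA performs one of two steps from its current position $s$.

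1. If some waiting passengers satisfy $s\le x_p<y_p$, it selects a nonempty group of them that it can carry. It serves the group while moving to the group's furthest destination.
2. Otherwise, it selects a group that it can carry among the waiting passengers with $x_p>y_p$, nonempty if there are any. If the group has origins beyond $s$, it first drives to the furthest one. It then returns to $v_0$, serving the group on the way.

The rule for selecting groups does not matter. Every step serves somebody or ends in $v_0$, and every step starting in $v_0$ serves somebody. Hence MAIN serves all passengers and finishes in $v_0$.

**Example 2.** In our construction, MAIN pays $2\max(x_p,y_p)$ for each passenger $p$. Take $\Gamma=v_0v_1v_0$. Marking both arcs gives a lunch sequence with ratio $2\,\mathrm{Cap}$. Marking one gives a morning or evening sequence with ratio $\mathrm{Cap}$.

For the general case we use the middle block of the sequence in [4]. Let $\Gamma$ go to $v_{n-1}$, make $m$ round trips to $v_n$, and return to $v_0$. Mark the $2m$ traversals of the last edge. Then

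$$\frac{MAIN(\sigma)}{OPT(\sigma)}\ge\frac{2m\cdot\mathrm{Cap}\cdot 2n}{2(n-1)+2m}\;\longrightarrow\;2\,\mathrm{Cap}\cdot|L|\qquad(m\to\infty).$$

**Theorem 3.** *For one VIPA on a line $L$ with edges of length at least 1, MAIN as specified above is*

- *$2\,\mathrm{Cap}\cdot|L|$-competitive in general,*
- *$2\,\mathrm{Cap}$-competitive at lunch,*
- *$\mathrm{Cap}$-competitive in the morning and in the evening.*

*Proof.* The tour is closed, so its length is twice the distance driven away from $v_0$. Each step contains at most one move away from $v_0$. This move ends at $\max(x_p,y_p)$ for a passenger $p$ served in that step, so its length is at most $\max(x_p,y_p)$. Different steps serve different passengers, whence

$$MAIN(\sigma)\le2\sum_p\max(x_p,y_p).$$

In general, $\max(x_p,y_p)\le|L|\le|L|\cdot|x_p-y_p|$. Thus $MAIN(\sigma)\le2|L|\,D$, and (3) gives the first claim.

In the three scenarios, one of $x_p,y_p$ is 0, so $\max(x_p,y_p)=|x_p-y_p|$. Thus $MAIN(\sigma)\le2D$, and (3) and (4) give the second and third claims. $\square$

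**Remark 2.** The pseudocode in [4] can also be read as sending the VIPA, in step 1, to the furthest destination of *all* eligible passengers, including those left behind for lack of seats.

The general bound still holds under this reading, since there are at most $N\le D$ moves away from $v_0$, each of length at most $|L|$. The evening bound is unaffected, since step 1 never occurs.

The morning and lunch bounds, however, would be false. Take unit lengths and $\mathrm{Cap}=1$. At time 0, release $n$ passengers from $v_0$ to $v_1$ and one from $v_0$ to $v_n$, who is selected last. The VIPA would drive $2n(n+1)$, whereas $OPT(\sigma)\le4n$, a ratio above 2 for $n\ge4$. Our reading agrees with the cost $2\sum_p\max(x_p,y_p)$ that the proof of Theorem 5 in [4] takes as the worst case.

## 5 Concluding remarks

The table collects the ratios of [4], as obtained in Theorems 1–3. Under the stated conventions, each entry is an upper bound for arc lengths at least 1 and is the exact competitive ratio for unit lengths.

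| Mode | Algorithm | General | Lunch | Morning, evening |
|---|---|---|---|---|
| Tram | SIR | $\mathrm{Cap}\cdot\lvert C\rvert$ | $2\,\mathrm{Cap}$ | $\mathrm{Cap}$ |
| Tram | SIF | – | $2$ | $1$ |
| Elevator | MAIN | $2\,\mathrm{Cap}\cdot\lvert L\rvert$ | $2\,\mathrm{Cap}$ | $\mathrm{Cap}$ |

The normalization of lengths was used only for the general case, so the other upper bounds hold for arbitrary positive lengths. Of the offline schedule we used only (1) and the fact that its tours are closed. All upper bounds therefore remain valid against an adversary who has arbitrarily many VIPAs, ignores release dates and transfers passengers between vehicles.

## References

1. N. Ascheuer, S. O. Krumke, J. Rambau. Online dial-a-ride problems: minimizing the completion time. *STACS 2000*, 639–650.
2. M. Blom, S. O. Krumke, W. E. de Paepe, L. Stougie. The online TSP against fair adversaries. *INFORMS J. Comput.* 13 (2001), 138–148.
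3. S. Bsaybes, A. Quilliot, A. K. Wagler. Fleet management for autonomous vehicles. arXiv:1609.01634 (2016).
4. S. Bsaybes, A. Quilliot, A. K. Wagler. Fleet management for autonomous vehicles: Online PDP under special constraints. arXiv:1703.10565 (2017). Journal version: *RAIRO Oper. Res.* 53 (2019), 1007–1031.
5. M. Charikar, B. Raghavachari. The finite capacity dial-a-ride problem. *FOCS 1998*, 458–467.
6. A. Gupta, M. Hajiaghayi, V. Nagarajan, R. Ravi. Dial a ride from $k$-forest. *ACM Trans. Algorithms* 6 (2010); arXiv:0707.0648.
7. M. Haimovich, A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* 10 (1985), 527–542.
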